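\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}

\title{Recognizing 3-Dimensional Multi-Linear\\ $\lambda$-Systems Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-linear system moves with constant velocity in each region of a polyhedral partition. Tveretina and Funke defined the 3-dimensional $\lambda$-systems by one condition on cycles and one on hypercycles. Their main theorem states that membership in this class is decidable. We show that the theorem is false. Membership is undecidable even for systems that have finitely many simple signatures, satisfy the condition on cycles, and have every infinite trajectory ending in a hypercycle. We also give short proofs of two statements that survive. If there are finitely many simple signatures, the condition on cycles is decidable. If a trajectory is finite or ends in a $\lambda$-cycle, it is decidable whether it reaches a given point.
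\end{abstract}

\section{Introduction}

Hybrid systems combine discrete switching with continuous motion, and many questions about their safety reduce to reachability. Exact algorithms exist for restricted classes, such as timed automata~\cite{AD}. \emph{Multi-linear systems}, also known as piecewise constant derivative systems, show how small these classes must be. Maler and Pnueli~\cite{MP} decided reachability for such systems in the plane, while Asarin, Maler and Pnueli~\cite{AMP} proved it undecidable in dimension three.

Tveretina and Funke~\cite{TF} proposed to recover some of the planar regularity in dimension three. In their \emph{$\lambda$-systems}, the returns of a cycle to a boundary element lie on a line, and the gaps between these lines in successive rounds of a hypercycle form a geometric progression. Their main theorem \cite[Theorem~3.8]{TF} says that one can decide whether a given system is a $\lambda$-system. The proof tests only cycles. For hypercycles it relies on \cite[Lemma~3.7]{TF}, by which the first condition implies the second. The proofs of the lemmas are deferred to a technical report that we have not seen; our results concern the published statements.

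\emph{Contribution.} No proof of that theorem at full strength can be given, because both the theorem and the lemma are false (Theorem~\ref{thm:main}). From a counter machine we build a system that satisfies the condition on cycles, and that satisfies the condition on hypercycles exactly when the machine does not halt. The few conventions needed to make the definitions precise are stated where they arise.

Two weaker statements have short proofs. For systems with finitely many simple signatures, the condition on cycles can be decided with at most six test points per signature (Theorem~\ref{thm:cycles}). Reachability is decidable along trajectories that are finite or end in a $\lambda$-cycle (Theorem~\ref{thm:reach}).

Apart from linear programming, the only result we use without proof is Minsky's theorem~\cite{Mi}: it is undecidable whether a two-counter machine started with empty counters halts. Several ideas are borrowed. Simulating machines by polyhedral tubes comes from~\cite{AMP}, and simulating them by affine maps of rectangles from Moore~\cite{Mo}. The arithmetic coding follows Minsky~\cite{Mi} and Conway~\cite{Co}, and we keep a history to obtain injectivity, as Bennett does~\cite{Be}. Lemma~\ref{lem:h} is a variant of the theorem of Blondel, Cassaigne and Nichitiu~\cite{BCN} on periodic configurations of counter machines. Its proof uses the familiar device of restarting with a budget; see~\cite{Ko} for a recent use. What we add is a delay loop inside every instruction, which moves the whole computation from the cycles to the hypercycles.

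\section{Multi-Linear Systems}

All input data are rational. We write $x,y$ for points of $\R^3$ and $X,Y,Z$ for coordinates. A \emph{polyhedron} is an intersection of finitely many open or closed half spaces. A finite set $\Ss$ of planes divides $\R^3$ into \emph{cells}: two points belong to the same cell if, for each plane, both lie on it or both lie strictly on the same side of it.

\begin{definition}[Multi-linear system]
A multi-linear system $\Hs$ consists of $\Ss$, a partition of $\R^3$ into polyhedral regions that are unions of cells, and a vector, possibly zero, for each region. A point $x$ moves with right derivative $f(x)$, the vector of its region. The motion from each point is assumed to exist, to be unique, and to have finitely many line segments in any bounded time.
\end{definition}

\begin{definition}[Trajectory and signature]
A \emph{boundary element} is a cell contained in a plane of $\Ss$. The \emph{successor} of $x$ is the first point of the ray $x+tf(x)$, $t>0$, that lies on a plane of $\Ss$ not containing the ray. A \emph{trajectory} $x_0.x_1.\dots$ starts in a boundary element and passes to successors as long as they exist. Its \emph{signature} is the word $e_0.e_1.\dots$ of boundary elements with $x_i\in e_i$. A \emph{sub-trajectory} is a block of consecutive points.
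\end{definition}

This fixes two conventions. First, \cite{TF} allows any subset of a region lying in a plane of $\Ss$ as a boundary element, so a choice is needed to make signatures unique. In our counterexamples the regions are the cells themselves, and our boundary elements are the maximal ones that \cite{TF} allows. Second, we admit motion inside a plane of $\Ss$, as an example in \cite{TF} does. Theorem~\ref{thm:main} also holds if such trajectories are discarded.

\begin{definition}[Cycle and hypercycle]
The signature of a finite sub-trajectory is \emph{simple} if it contains no square, that is, no block $w.w$ with $w$ nonempty. Write $\sigma^\star$ for two or more repetitions of $\sigma$, possibly infinitely many. A (sub-)trajectory is a \emph{cycle} if its signature is $\sigma^\star$ with $\sigma$ simple and nonempty. It is a \emph{hypercycle} if its signature is
\[
(\sigma'_1.\sigma_1^\star.\dots.\sigma'_m.\sigma_m^\star)^\star ,
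\]
where all $\sigma_i,\sigma'_i$ are simple, the $\sigma_i$ are nonempty, and either $m\ge2$ or $\sigma_1'$ is nonempty. The outer repetitions are called \emph{rounds}. The inner exponents may depend on the round.
\end{definition}

\begin{lemma}\label{lem:affine}
For each word $\sigma=e_0.\dots.e_k$, the starting points of the sub-trajectories with signature $\sigma$ form a computable polyhedron $D_\sigma$. On it, each $x_{i+1}$ is a computable affine function of $x_i$.
\end{lemma}

\begin{proof}
A step from $e$ to $e'$ is possible only if no plane strictly separates them, and some plane $\Pi$ contains $e'$ but not $e$, with $f(e)$ pointing from $e$ towards $\Pi$. In that case let $g$ be the projection onto $\Pi$ along $f(e)$. The successor of $x\in e$ lies in $e'$ exactly when $g(x)\in e'$, and it then equals $g(x)$. Compose these maps and intersect the conditions.
\end{proof}

\section{Recognizing a Special Class of Multi-Linear Systems}

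We recall the two conditions that define $\lambda$-systems and then treat them in turn.

\subsection{The Recognition Problem}

\begin{definition}[$\lambda$-cycle and $\lambda$-line]
Let a cycle have signature $(e_1.\dots.e_s)^\star$, and let $x_i^j$ be the $i$th point of its $j$th iteration. It is a \emph{$\lambda$-cycle} if there are numbers $\lambda_i$ such that
\[
x_i^{j+1}-x_i^j=\lambda_i\,(x_i^j-x_i^{j-1})
\]
whenever these points exist. The line through $x_i^1,x_i^2,\dots$, if they are not all equal, is its \emph{$\lambda$-line} at $e_i$.
\end{definition}

\begin{definition}[$\lambda$-hypercycle]
A hypercycle is a \emph{$\lambda$-hypercycle} if the following holds for each $i$ and each letter $e$ of $\sigma_i$. Whenever $L_1,\dots,L_4$ are the $\lambda$-lines at $e$ of the cycles $\sigma_i^\star$ in four consecutive rounds, they are parallel and the distances $d_b=\operatorname{dist}(L_b,L_{b+1})$ satisfy $d_1d_3=d_2^2$.
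\end{definition}

In \cite{TF} the equation is written as $d_1/d_2=d_2/d_3$. We clear denominators because a long $\lambda$-cycle, with signature $\sigma^{12}=(\sigma.\sigma^2)^4$, is itself a hypercycle whose four lines coincide.

\begin{definition}[$\lambda$-system]
A system is a \emph{$\lambda$-system} if all its cycles are $\lambda$-cycles and all its hypercycles are $\lambda$-hypercycles.
\end{definition}

\subsection{The Condition on Cycles}

According to \cite[Lemma~2.7]{TF}, every system has finitely many simple signatures. A finite alphabet does not by itself guarantee this, since there are infinitely many square-free words on three letters~\cite{Th}. We therefore make it a hypothesis.

\begin{theorem}\label{thm:cycles}
For 3-dimensional systems with finitely many simple signatures, it is decidable whether every cycle is a $\lambda$-cycle. At most six starting points per simple signature need to be tested.
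\end{theorem}

\begin{proof}
Prefixes of simple signatures are simple. So we can list all simple signatures by Lemma~\ref{lem:affine}, stopping at the first length for which there is none.

Fix one of them, $\sigma$. Cycles with two iterations are always $\lambda$-cycles, and longer ones start in $D=D_{\sigma.\sigma.\sigma}$, which we may assume nonempty. Let $F$ be the affine map of one iteration and $T$ its linear part. Put
\[
v(x)=F(x)-x,\qquad q(x)=v(x)\times Tv(x).
\]
The differences between successive returns to the first letter are $v,Tv,T^2v,\dots$, and those at any other letter are their images under a linear map. Hence a cycle from $x$ with at least three iterations is a $\lambda$-cycle exactly when $Tv=\lambda v$ for some $\lambda$, that is, when $q(x)=0$.

By linear programming, find affinely independent points $y_0,\dots,y_k\in D$ spanning the affine hull of $D$. Here $k\le2$. In barycentric coordinates each component of $q$ is a quadratic form, and is determined by its values at the points $(y_i+y_j)/2$ with $i\le j$. There are at most six of these, and they lie in $D$ by convexity. So $q$ vanishes on $D$ exactly when it vanishes at them.
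\end{proof}

The procedure in \cite{TF} tests two arbitrary trajectories. This is not enough for the return map $(X,Y)\mapsto(X/2,Y/3)$, for which $q$ vanishes on the two axes and nowhere else.

\subsection{The Condition on Hypercycles}

We first reduce halting to the existence of a periodic point of an arithmetic map.

\begin{lemma}\label{lem:h}
From a two-counter machine $M$ one can compute an integer $p\ge3$, a set $R\subseteq\{0,\dots,p-1\}$ and integers $a_r\ge1$, $b_r\ge0$ such that the partial map
\[
h(pk+r)=a_rk+b_r\qquad(k\ge0,\ r\in R)
\]
has two properties. Every infinite orbit of $h$ is eventually periodic, and $h$ has a periodic point if and only if $M$ halts from empty counters.
\end{lemma}

\begin{proof}
Add two counters, \emph{budget} and \emph{spent}. Before each instruction of $M$, the new machine moves one unit from budget to spent, and it stops if the budget is empty. When $M$ halts, the new machine cleans up: it empties the counters of $M$, moves all spent units back, and restarts $M$.

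An infinite run, from any configuration, cannot stay forever in the simulation or in the clean-up. So it performs a complete clean-up. It then simulates $M$ from empty counters until $M$ halts, and returns to the same configuration. Conversely, if $M$ halts, a large enough budget gives a periodic run.

Number the states $0,\dots,s-1$. Write each $n\ge0$ as $n=q+s(z-1)$ with $0\le q<s$ and $z\ge1$. Let $n$ represent the state $q$, with the exponents of $2,3,5,7$ in $z$ as counters. An instruction replaces $q$ by some $q'$ and $z$ by $\gamma z$, where $\gamma$ is $1$, one of these primes, or the inverse of one that divides $z$. Define $h(n)=q'+s(\gamma z-1)$ unless the machine has stopped. With $p=210s$, both $q'$ and $\gamma$ depend only on $r=n\bmod p$. Hence $h(pk+r)=\gamma pk+h(r)$, which has the required form. The part of $z$ coprime to $210$ never changes, so periodic points of $h$ correspond to periodic configurations.
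\end{proof}

Next we show how to realize maps of rectangles as return maps.

\begin{definition}[Box map]
A \emph{box} is a product of two bounded open intervals with rational ends. A \emph{piece} $Q\to Q'$ is the affine bijection between two boxes that acts on each coordinate separately and increasingly. A \emph{box map} is a finite family of pieces $g_i:Q_i\to Q_i'$ with pairwise disjoint sources and pairwise disjoint targets.
\end{definition}

\begin{lemma}\label{lem:tubes}
Given a box map with $\nu$ pieces in the half plane $X>0$, one can compute a system with at most $90\nu$ planes, whose regions are its cells, with the following properties.
\begin{enumerate}
\item[(a)] For $u\in Q_i$, the motion from $(u,0)$ first returns to $\{Z=0,\,X>0\}$ at $(g_i(u),0)$, after $15$ line segments. Call this part of the trajectory, without its end point, the \emph{pass} from $u$. These motions sweep out disjoint \emph{tubes}, one for each piece. Each tube is a union of cells, and $f=0$ outside the tubes.
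\item[(b)] For each boundary element $e$ met by a pass, there is an affine bijection $\varphi_e$ from $\R^2$ onto a plane such that the pass from $u$ can meet $e$ only at $\varphi_e(u)$. The letters of a pass are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
In the slab $0\le Z<1$, the vector $(v,1)$ translates a box by $v$. We can also rescale a side $(a,a+l)$ of a box by any rational $\kappa>0$. Move along $(0,0,1)$ up to the plane $Z-1+(X-a)/l=0$, and then along $((\kappa-1)l,0,1)$ up to $Z=1$. The left side of the plane's equation grows at rate $1$ and then at rate $\kappa$, so the two phases occupy disjoint prisms. The result is $X\mapsto a+\kappa(X-a)$, and the motion stays above the larger of the two boxes. The same works for $Y$.

Let $c_i$ and $c_i'$ be the lower left corners of $Q_i$ and $Q_i'$. The $c_i$ are distinct, and so are the $c_i'$. Choose a rational vector $v$ with positive first coordinate that is parallel to no $c_i-c_j$ and no $c_i'-c_j'$ with $i\ne j$. Move all corners simultaneously and uniformly from $c_i$ to $iv$, and then from $iv$ to $c_i'$. By the choice of $v$, no two corners ever meet. Choose a rational $\varepsilon>0$ below their least distance in the maximum norm, and below all side lengths of the boxes.

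Now stack six slabs. In the first two, shrink each $Q_i$ to the square of side $\varepsilon$ at $c_i$. In the next two, translate the squares along with their corners. In the last two, expand them to the $Q_i'$. This takes $(u,0)$ to $(g_i(u),6)$ in ten segments, within $X>0$, and keeps different pieces disjoint. Return to $Z=0$ by
\[
(X,Y,6)\to(0,Y,6+X)\to(-X,Y,6)\to(-X,Y,0)\to(0,Y,-X)\to(X,Y,0),
\]
using the vectors $(-1,0,1)$, $(-1,0,-1)$, $(0,0,-1)$, $(1,0,-1)$, $(1,0,1)$. These return paths are pairwise disjoint and avoid $\{X>0,\ 0<Z<6\}$.

Each tube thus consists of $15$ prisms with at most six faces each. Let each prism contain its interior and its relatively open entry face only. Let $\Ss$ consist of all the face planes, and put $f=0$ outside the prisms. Beyond an exit face the vector is zero or points away from that face, so motions are unique and there is no Zeno behavior. This proves (a).

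In (b), the cell $e$ lies in one prism. It lies in the entry face or contains a successor reached inside the prism. In both cases it lies in a plane transversal to the vector of the prism. Let $\varphi_e$ be the composition of the projections along the prism vectors up to this plane. A pass crosses that plane at most once within the prism, which gives (b).
\end{proof}

\paragraph{The system $\Hs_M$.}
Take $h$ from Lemma~\ref{lem:h}. Put $I_n=(2^{-n-1},2^{-n})$, and cut $I_0$ into $p$ open intervals $J_0,\dots,J_{p-1}$ of equal length. We use \emph{sites} $A$ and $B_r$ for $r\in R$, each with its own planar coordinates. The following pieces are called \emph{rules}:
\[
\begin{array}{llcl}
(1)   & A:\ (0,2^{-p})\times(0,1)        &\to& A:\ (0,1)\times(0,\tfrac12),\\[2pt]
(2_r) & A:\ I_r\times(0,1)               &\to& B_r:\ (\tfrac12,\tfrac34)\times(0,1),\\[2pt]
(3_r) & B_r:\ (0,1)\times(0,\tfrac12)    &\to& B_r:\ (0,2^{-a_r})\times(0,1),\\[2pt]
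(4_r) & B_r:\ (0,1)\times I_0            &\to& A:\ (0,2^{-b_r})\times J_r.
\end{array}
\]
At each site the sources are disjoint, and so are the targets. For $n=pk+r$ with $r\in R$, a point of $I_n\times I_0$ at $A$ passes through the boxes
\[
I_n\times I_0\xrightarrow{(1)^k}I_r\times I_k\xrightarrow{(2_r)}I_0\times I_k
\xrightarrow{(3_r)^k}I_{a_rk}\times I_0\xrightarrow{(4_r)}I_{h(n)}\times I_0 .
\]
Here each arrow maps one box into the next. We call this sequence an \emph{$h$-step}. Its linear part is $\operatorname{diag}(2^{\,n-h(n)-1},1/p)$.

Give each rule $\rho:Q\to Q'$ a direction, namely $\delta=(1,1)$ for the rules $(2_r)$ and $\delta=(1,0)$ for all others. Using a new site $C_\rho$ and an integer $N$, replace $\rho$ by three pieces:
\[
\begin{array}{lrcl}
\text{entry} & Q &\to& C_\rho:\ (0,1)^2,\\[2pt]
\text{delay} & C_\rho:\ (0,N)^2 &\to& C_\rho:\ (0,N)^2+\delta,\\[2pt]
\text{exit}  & C_\rho:\ (0,1)^2+N\delta &\to& Q'.
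\end{array}
\]
Sources and targets remain disjoint. A point that enters is translated exactly $N$ times, which we call a \emph{complete delay}, and it exits at its image under $\rho$.

The number $\nu$ of pieces does not depend on $N$. With at most $90\nu$ planes there are at most $3^{90\nu}$ cells, and each line segment contains at most $90\nu$ successors. So the number of signatures of passes, with end points included, has a computable bound $K$ depending only on $\nu$. Put $N=4K$. Place the sites in disjoint translates of $(0,N+1)^2$ in $X>0$, and let $\Hs_M$ be the system given by Lemma~\ref{lem:tubes}. We continue to use the coordinates of the sites.

\begin{lemma}\label{lem:cyc}
The system $\Hs_M$ has finitely many simple signatures. Every cycle lies in a single delay tube and is a $\lambda$-cycle. Its $\lambda$-line at $e$ is $\varphi_e(u+\R\delta)$, where $u$ is the starting point of any of its passes.
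\end{lemma}

\begin{proof}
The $4K$ passes of a complete delay start at points lying in order on a line. Four of them have the same signature, end point included. By the convexity in Lemma~\ref{lem:affine}, so do all passes between these. Hence the signature of a complete delay contains $\pi^4$, where $\pi$ is the signature of a pass.

At most $N$ delay passes occur in a row, and an exit pass can be followed only by an entry pass. So every sufficiently long sub-trajectory contains a complete delay, and simple signatures have bounded length.

Let $\sigma.\sigma$ be a signature in which some letter lies in an entry or exit tube. The letters of a pass are distinct, so between two occurrences of this letter the trajectory leaves the tube and comes back. This requires a complete delay. Thus $\sigma.\sigma$ contains some $\pi^4$. One copy of $\sigma$ contains at least half of that block, and therefore contains a square. It follows that cycles avoid entry and exit tubes, and so each stays in one delay tube.

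There, successive passes start at $u,u+\delta,u+2\delta,\dots$. Each iteration of $\sigma$ starts the same number $c\ge1$ of passes. Hence $x_i^j=\varphi_{e_i}(u_i+jc\delta)$ for some $u_i\in u+\R\delta$, and the cycle is a $\lambda$-cycle with all $\lambda_i=1$.
\end{proof}

\begin{lemma}\label{lem:no}
If $h$ has no periodic point, every hypercycle of $\Hs_M$ is a $\lambda$-hypercycle.
\end{lemma}

\begin{proof}
Take the cycles $\sigma_i^\star$ of four consecutive rounds and a letter $e$ of $\sigma_i$. By Lemma~\ref{lem:cyc}, these cycles lie in the delay tube of one rule $\rho$, and their $\lambda$-lines are $\varphi_e(u_b+\R\delta)$ for $b=1,\dots,4$. An affine bijection between planes preserves parallelism and ratios of distances between parallel lines. So it suffices to consider the lines $u_b+\R\delta$.

The signature shows which tubes are entered, and rounds differ only in the repetitions of words lying in delay tubes. Therefore the same sequence of entry and exit pieces is applied between each of the four cycles and the next. If this sequence is empty, the four lines coincide. Otherwise it spells a sequence $w$ of rules that begins with $\rho$ and returns to its initial site, and the trajectory performs $w.w.w$.

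Suppose that $w$ contains a rule $(4_r)$. Then $w.w.w$ contains a block $(4_r).w'.(4_r).w'.(4_r)$. After $(4_r)$ the point is at $A$ with $Y\in I_0$, so $w'.(4_r)$ is a sequence of $h$-steps. Its first rules $(1)^k.(2_{r'})$ force $X\in I_n$ with $n=pk+r'$, in both of its occurrences. Then $n$ is a periodic point of $h$, a contradiction.

So $w$ contains no rule $(4_r)$. As it returns to its initial site, it contains no rule $(2_r)$ either. Hence $w$ is a power of $(1)$ or of one $(3_r)$, and $\delta=(1,0)$. The four lines are horizontal, at heights $Y,cY,c^2Y,c^3Y$ with $Y>0$ and $c=2^{\pm|w|}$. Their distances are positive and in geometric progression.
\end{proof}

\begin{lemma}\label{lem:yes}
Every infinite trajectory of $\Hs_M$ ends in a hypercycle. If $h$ has a periodic point, one of these hypercycles is not a $\lambda$-hypercycle.
\end{lemma}

\begin{proof}
Rule $(1)$ multiplies $X$ by $2^p$ and rule $(3_r)$ doubles $Y$, so neither can be repeated forever. An infinite trajectory therefore eventually consists of $h$-steps. By Lemma~\ref{lem:h} it reaches $I_n\times I_0$ for a periodic point $n$, of period $\ell$ say. From then on it repeats a fixed sequence of rules, whose composition has linear part
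\[
\operatorname{diag}(\alpha,\beta),\qquad \alpha=2^{-\ell}>\beta=p^{-\ell}.
\]
Fix one occurrence of a rule $(2_r)$ in this sequence. In period number $b$, its delay starts at
\[
u_b=u_*+(\xi\alpha^b,\ \eta\beta^b)
\]
for some constants $u_*,\xi,\eta$. By Lemma~\ref{lem:affine}, the signature from $u_b$ to $u_{b+1}$ is determined by the signs of finitely many affine functions of $u_b$. Each has the form $c_0+c_1\alpha^b+c_2\beta^b$, so its sign is eventually constant. Thus the signature of the trajectory is eventually periodic.

Choose the repeated word as $W.\pi^4$, where $\pi^4$ lies in the delay of the chosen rule, as in the proof of Lemma~\ref{lem:cyc}. The word $W$ is nonempty, and $\pi$ is simple because its letters are distinct. If $W$ contains a square, its shortest prefix that does so has the form $\sigma'.\sigma.\sigma$ with $\sigma'$ and $\sigma$ simple. Cut off this prefix and repeat. We obtain
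\[
W.\pi^4=\sigma_1'.\sigma_1^2.\dots.\sigma_{m-1}'.\sigma_{m-1}^2.\sigma_m'.\pi^4
\]
with all $\sigma_i,\sigma_i'$ simple. So the trajectory ends in a hypercycle with $\sigma_m=\pi$.

Now let $n$ be a periodic point. Start at a point of $I_n\times I_0$ that differs in both coordinates from the fixed point of the composition above. Then $\xi\eta\ne0$. The first letter of $\pi$ lies in $Z=0$, and the $\lambda$-lines there are $u_b+\R(1,1)$. For large $b$ their distances are
\[
d_b=\frac{\bigl|\xi(1-\alpha)\alpha^b-\eta(1-\beta)\beta^b\bigr|}{\sqrt2}=\xi'\alpha^b+\eta'\beta^b>0,
\]
with constants $\xi'>0$ and $\eta'\ne0$. Consequently
\[
d_{b-1}d_{b+1}-d_b^2=\xi'\eta'(\alpha\beta)^{b-1}(\alpha-\beta)^2\ne0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
It is undecidable whether a 3-dimensional multi-linear system is a $\lambda$-system. This holds even for systems with finitely many simple signatures, in which every cycle is a $\lambda$-cycle and every infinite trajectory ends in a hypercycle.
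\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:cyc} and~\ref{lem:yes}, $\Hs_M$ has the three stated properties. By Lemmas~\ref{lem:no} and~\ref{lem:yes}, it is a $\lambda$-system exactly when $h$ has no periodic point. By Lemma~\ref{lem:h}, this happens exactly when $M$ does not halt, which is undecidable by Minsky's theorem.
\end{proof}

For every halting $M$, the system $\Hs_M$ is also a counterexample to \cite[Lemma~3.7]{TF}. The failure is not degenerate: the offending hypercycle is infinite, and its lines are parallel and at positive distances. By starting outside countably many lines we can also ensure that it never moves inside a plane of $\Ss$.

Finally, \cite{TF} considers only systems whose trajectories end in cycles or hypercycles. All infinite trajectories of $\Hs_M$ do so. The finite ones come to rest at a boundary point and may, if one wishes, be counted as constant cycles. These are $\lambda$-cycles and determine no $\lambda$-line.

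\section{Algorithm for Reachability along $\lambda$-Cycles}

The reachability algorithm of \cite{TF} extends that of \cite{MP}: it simulates the system until it finds a cycle that is never left. This approach does not require recognizing $\lambda$-systems, and convexity gives it a short justification.

\begin{theorem}\label{thm:reach}
There is an algorithm that, given $\Hs$ and rational points $x_0,y$, decides whether the motion from $x_0$ reaches $y$, provided that the trajectory from $x_0$ is finite or ends in a $\lambda$-cycle.
\end{theorem}

\begin{proof}
Simulate the motion, and answer yes if a segment contains $y$. If the trajectory ends, inspect its last ray or resting point.

After computing $x_j$, consider each $i<j$ with $e_i=e_j$. Let $F$ be the affine map along $e_i.\dots.e_j$, let $T$ be its linear part, and put $v=x_j-x_i$. Check whether $Tv=\lambda v$ for some $\lambda\ge0$, taking $\lambda=0$ if $v=0$. If so, then
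\[
F^k(x_i)=x_i+s_kv,\qquad s_0=0,\quad s_{k+1}=1+\lambda s_k .
\]
The sequence $s_k$ is nondecreasing. Its convex hull $U$ is $[0,1]$ if $\lambda=0$, is $[0,1/(1-\lambda))$ if $0<\lambda<1$, and is $[0,\infty)$ otherwise. By convexity, the word $e_i.\dots.e_{j-1}$ repeats forever exactly when $x_i+Uv\subseteq D_{e_i.\dots.e_j}$, which is decidable. If the trajectory ends in an infinite $\lambda$-cycle, this test eventually succeeds, because two iterations taken together have a nonnegative ratio.

Suppose that the test succeeds. Consider the $s\in U$ for which the motion from $x_i+sv$ along $e_i.\dots.e_j$ contains $y$. Each segment has a fixed direction and end points affine in $s$, so these $s$ form a computable finite union of intervals. For each nonempty interval, compute the first $s_k$ lying in it or to its right. Such a term exists because $U$ is the convex hull of the sequence. Answer yes if one of these terms lies in its interval, and no otherwise.
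\end{proof}

\section{Conclusions}

The two conditions that define $\lambda$-systems behave differently. The condition on cycles is one quadratic identity for each simple signature, and it is decidable when there are finitely many of these. The condition on hypercycles does not follow from it and is undecidable, because a single round can contain an entire computation.

Three questions are not settled here: whether the condition on cycles is decidable without the finiteness hypothesis, whether the condition on hypercycles becomes decidable when the number $m$ of cycles per round is bounded, and whether reachability is decidable along trajectories that end in a $\lambda$-hypercycle.

\end{document}
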